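\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\E{\mathcal{E}}
\def\O{\mathcal{O}}
\def\dom{\mathrm{dom}\,}
\def\Argmin{\mathop{\rm Arg\,min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal rates for conditional-gradient-based augmented Lagrangian methods over uniformly convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex minimization under smooth convex inequality constraints, over a compact set that is accessed by linear minimization. When the set is uniformly convex of order $q\ge2$ and a nondegeneracy condition holds, Wang, Pong and Woodstock obtained rates approaching $\O(1/k)$ for $q=2$ and $\O(k^{-(q+2)/(2q+2)})$ for $q>2$. We show that the optimal dimension-free rate is $\Theta(k^{-(q+2)/(2q-2)})$, which is $\Theta(1/k^2)$ for strongly convex sets. Under their assumptions, this rate is attained by a single-loop augmented Lagrangian method that needs no problem constant and uses one gradient evaluation and one linear minimization per iteration. A second method, which also projects onto the linearized constraints, attains the same rate without the nondegeneracy condition. The matching lower bound holds for all randomized methods.
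\end{abstract}

\section{Introduction}

Augmented Lagrangian (AL) methods \cite{Hes,Roc} handle constraints through a penalty and a multiplier update. Conditional gradient (CG) methods handle a constraint set through a \emph{linear minimization oracle} (LMO), which can be much cheaper than a projection. Single-loop combinations of the two were developed in \cite{GPL,YFC,SMF}. Recently, Wang, Pong and Woodstock \cite{WPW} extended this approach to
\begin{equation}\label{P}
\min_{x\in\R^n}\ f(x)+h(x)\quad\text{s.t.}\quad g(x):=[g_1(x)\ \cdots\ g_m(x)]^T\le0,
\end{equation}
where $f$ and the $g_i$ are smooth and convex, and $h$ is a convex function with a bounded domain and an LMO.

Their method reduces the objective error and the constraint violation at the rate $\O(1/\sqrt k)$, as do the methods in \cite{LRZ,AN}. They also proved faster rates when $h$ is the indicator function of a set $\C$ that is uniformly convex of order $q$ and the gradient of the Lagrangian stays away from zero. Optimizing the parameters in \cite[Section~5]{WPW} gives every exponent below $1$ when $q=2$, and every exponent below $(q+2)/(2q+2)$ when $q>2$. We know of no better rates for single-loop CG methods on this class. Our interest is in bounds with no explicit dependence on $n$ or $m$; cutting-plane schemes designed for a few constraints, such as \cite{Xu}, address a different regime.

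More is known for special cases. Without inequality constraints, the curvature of $\C$ speeds up CG methods \cite{GH,KAP,ALLW}. If in addition $f$ is strongly convex, Pokutta \cite{Pok} showed that the optimal oracle rate is $k^{-(q+2)/(q-1)}$, using inner loops that approximate projections; see also Grimmer and Liu \cite{GL}. If instead $f$ is linear and $g$ is affine, an LMO call yields a gradient of the dual function. When that gradient is H\"older continuous with exponent $1/(q-1)$, the accelerated dual method of \cite{YTC} converges with exponent
\begin{equation}\label{r}
r:=\frac{q+2}{2q-2}\in\Big(\frac12,\,2\Big].
\end{equation}
For nonlinear data, however, that method has to minimize the Lagrangian in every iteration. Three questions about \eqref{P} therefore remain.
\begin{enumerate}[\rm(i)]
\item Can a single-loop CG+AL method reach the exponent $r$?
\item Is a nondegeneracy condition on the Lagrangian needed for acceleration?
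\item Can any LMO-based method do better than $r$?
\end{enumerate}
We answer them as follows; Table~\ref{tab} compares the rates.
\begin{enumerate}[\rm(i)]
\item Algorithm~\ref{alg1} is a single-loop CG+AL method with stepsize $2/(k+1)$ and no problem-dependent parameter. It retains the rate $\O(1/\sqrt k)$ for general $h$, and converges at the rate $\O(k^{-r})$ under the assumptions of \cite[Section~5]{WPW} (Theorem~\ref{thm-uc}). For strongly convex sets this is $\O(1/k^2)$.
\item Nondegeneracy is not needed. Without it, rescaling the LMO output in Algorithm~\ref{alg1} gives the exponent $(q+2)/(2q)$, which already exceeds those in \cite{WPW} (Proposition~\ref{prop-gauge}). The restarted Algorithm~\ref{alg2} gives the full exponent $r$ (Theorem~\ref{thm-level}). It also uses one LMO call and one first-order evaluation per iteration, but it projects onto a polyhedron with $m+1$ inequalities and needs the geometric constants of $\C$.
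\item No method, deterministic or randomized, can guarantee an exponent larger than $r$, even on nondegenerate instances with linear $f$ and $g$ (Theorem~\ref{thm-lb}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & nondegeneracy & $q=2$ & $q>2$\\
\midrule
\cite{WPW}, short stepsize & assumed & $2/3$ & $q/(2q-1)$\\
\cite{WPW}, open-loop stepsize & assumed & below $1$ & below $(q+2)/(2q+2)$\\
Theorem~\ref{thm-uc} & assumed & $2$ & $(q+2)/(2q-2)$\\
Proposition~\ref{prop-gauge} & not assumed & $1$ & $(q+2)/(2q)$\\
Theorem~\ref{thm-level} & not assumed & $2$ & $(q+2)/(2q-2)$\\
\midrule
Best possible (Theorem~\ref{thm-lb}) & either & $2$ & $(q+2)/(2q-2)$\\
\bottomrule
\end{tabular}
\caption{Exponents $s$ in error bounds $\O(k^{-s})$ after $k$ LMO calls.}\label{tab}
\end{table}

Several ingredients are borrowed. Calling the LMO on averaged gradients goes back to Lan \cite{Lan}, and the stability of such a step on curved sets was exploited in \cite{HLGS,ALLW}. Linearized constraints are used in \cite{LRZ,ZL}. Our penalty rule is modeled on the adaptive stepsizes of \cite{RS,KLBC}, and the rescaling of the multiplier is a form of dual stabilization \cite{FHPF}. The main point of our analysis is that one quantity, the weighted movement of the LMO outputs, both sets the penalty and bounds the error, and that uniform convexity limits its growth.

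Section~\ref{sec-pre} collects the assumptions and two elementary inequalities. Section~\ref{sec-alg} presents Algorithm~\ref{alg1} and a general error bound, from which Section~\ref{sec-conv} derives rates. Section~\ref{sec-deg} removes the nondegeneracy condition, and Section~\ref{sec-lb} proves the lower bound.

\section{Notation and preliminaries}\label{sec-pre}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Inequalities between vectors and the positive part $[\cdot]_+$ are understood componentwise. The Jacobian of $g$ is $J$, and the linearizations at $y$ are
\[
\ell_f(x;y):=f(y)+\ip{\nabla f(y)}{x-y},\qquad \ell_g(x;y):=g(y)+J(y)(x-y).
\]
The exponent $r$ is always the one in \eqref{r}; note that $2-r=3(q-2)/(2q-2)$.

\subsection{Assumptions and the linearized AL function}

Our standing assumption is \cite[Assumption~2.1]{WPW}.

\begin{assumption}\label{A1}
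\begin{enumerate}[\rm(i)]
\item $f:\R^n\to\R$ is convex and $\nabla f$ is $L_f$-Lipschitz.
\item $h$ is proper, closed and convex, $\dom h$ has diameter at most $D>0$, and an LMO returns a minimizer of $\ip d\cdot+h$ for any $d\in\R^n$.
\item Each $g_i:\R^n\to\R$ is convex and differentiable, and $\nabla g_i$ is $L_{g_i}$-Lipschitz on $\dom h$.
\item There is a KKT point $(x^*,z^*)$: that is, $0\in\nabla f(x^*)+\partial h(x^*)+J(x^*)^Tz^*$, $g(x^*)\le0$, $z^*\ge0$ and $\ip{z^*}{g(x^*)}=0$.
\end{enumerate}
\end{assumption}

Let $L^*$ be the optimal value of \eqref{P}, and put
\[
\mathbf L:=[L_{g_1}\ \cdots\ L_{g_m}]^T,\quad L_g:=\|\mathbf L\|,\quad B:=\sup_{x\in\dom h}\|J(x)\|<\infty,\quad R:=\|z^*\|.
\]
As in \cite{WPW}, the error of a point is
\[
\E(x):=\max\{|f(x)+h(x)-L^*|,\ \|[g(x)]_+\|\}.
\]
Since $x^*$ minimizes $f+h+\ip{z^*}{g}$ and $g(x^*)\le0$, every $x\in\dom h$ satisfies
\begin{equation}\label{saddle}
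f(x)+h(x)-L^*\ge-R\|[g(x)]_+\|,\qquad \|[g(x)]_+\|\le\|g(x)-g(x^*)\|\le BD.
\end{equation}

The accelerated rates use the following assumption, which is \cite[Assumption~5.1(i)]{WPW}. The case $q=2$ is that of a strongly convex set.

\begin{assumption}\label{A2}
$h$ is the indicator function of a compact convex set $\C$ that is $(\nu,q)$-uniformly convex for some $\nu>0$ and $q\ge2$. This means that for all $x,x'\in\C$ and $\theta\in[0,1]$, the closed ball with center $\theta x+(1-\theta)x'$ and radius $\theta(1-\theta)\nu\|x-x'\|^q$ lies in $\C$.
\end{assumption}

If $f$ and $g$ are linearized at $y$, the smooth part of the AL function with multiplier $z$ and penalty $\lambda>0$ becomes
\begin{equation}\label{AL}
x\mapsto \ell_f(x;y)+\frac1{2\lambda}\big(\|[z+\lambda\ell_g(x;y)]_+\|^2-\|z\|^2\big).
\end{equation}
Its gradient at $x$ is $\nabla f(y)+J(y)^T[z+\lambda\ell_g(x;y)]_+$.

\subsection{Two elementary inequalities}

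Both lemmas are standard; for the second, compare \cite[Lemma~2.1]{KAP}.

\begin{lemma}\label{lem-avg}
Let $\varphi:\R^n\to\R$ be convex and differentiable, with $\nabla\varphi$ being $L_\varphi$-Lipschitz on $\dom h$. Let $A\ge0$, $a>0$ and $\bar x,u,v\in\R^n$. If $y:=\frac{A\bar x+av}{A+a}$ and $x^+:=\frac{A\bar x+au}{A+a}$ belong to $\dom h$, then
\[
(A+a)\varphi(x^+)\le A\varphi(\bar x)+a\ell_\varphi(u;y)+\frac{L_\varphi a^2}{2(A+a)}\|u-v\|^2.
\]
\end{lemma}
\begin{proof}
We have $\varphi(x^+)\le\ell_\varphi(x^+;y)+\frac{L_\varphi}2\|x^+-y\|^2$. Now use that $\ell_\varphi(\cdot;y)$ is affine and that $\ell_\varphi(\bar x;y)\le\varphi(\bar x)$.
\end{proof}

\begin{lemma}\label{lem-scale}
Let $\C$ be $(\nu,q)$-uniformly convex and let $v$ minimize $\ip d\cdot$ over $\C$. Then $\ip d{x-v}\ge\nu\|d\|\|x-v\|^q$ for all $x\in\C$.
\end{lemma}
\begin{proof}
For $d\ne0$, compare $v$ with the point $v+\theta(x-v)-\theta(1-\theta)\nu\|x-v\|^qd/\|d\|$ of $\C$, divide by $\theta$, and let $\theta\downarrow0$.
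\end{proof}

\section{A single-loop AL method with an adaptive penalty}\label{sec-alg}

Algorithm~\ref{alg1} differs from the method of \cite{WPW} in three respects. The LMO receives an average of gradients of \eqref{AL}. The multiplier takes the full AL step and is then rescaled. Finally, the penalty $\lambda_k$ is computed from the movement of the LMO outputs.

\begin{algorithm}[h]
\caption{A single-loop CG+AL method for \eqref{P} with an adaptive penalty}\label{alg1}
\begin{enumerate}[\textbf{Step} 1.]
\item Pick $x^0=v^0\in\dom h$. Let $z^0=0$, $d^0=0$, $\beta_0=1$ and $k=1$.
\item With $\alpha_k=2/(k+1)$ and $\lambda_k=k/\beta_{k-1}$, compute
\begin{align}
y^k&=(1-\alpha_k)x^{k-1}+\alpha_kv^{k-1},\notag\\
w^k&=[z^{k-1}+\lambda_k\ell_g(v^{k-1};y^k)]_+,\notag\\
d^k&=(1-\alpha_k)d^{k-1}+\alpha_k\big(\nabla f(y^k)+J(y^k)^Tw^k\big),\notag\\
v^k&\in\Argmin_{v}\ \ip{d^k}v+h(v),\label{lmo}\\
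x^k&=(1-\alpha_k)x^{k-1}+\alpha_kv^k,\notag\\
\beta_k&=\big(\beta_{k-1}^2+k^2\|v^k-v^{k-1}\|^2\big)^{1/2},\notag\\
z^k&=(\beta_{k-1}/\beta_k)\,[z^{k-1}+\lambda_k\ell_g(v^k;y^k)]_+.\notag
\end{align}
\item Increase $k$ by one and return to Step 2.
\end{enumerate}
\end{algorithm}

An iteration evaluates $\nabla f$, $g$ and $J$ at the single point $y^k\in\dom h$, forms three products with $J(y^k)$ or its transpose, and calls the LMO once. For the analysis, let
\[
A_k:=k(k+1)/2,\qquad s_k:=\|v^k-v^{k-1}\|,\qquad e^k:=\beta_kz^k.
\]
Then $\alpha_k=k/A_k$ and
\begin{equation}\label{queue}
e^k=[e^{k-1}+k\ell_g(v^k;y^k)]_+,\qquad \beta_{k-1}w^k=[e^{k-1}+k\ell_g(v^{k-1};y^k)]_+.
\end{equation}
The next two lemmas use \eqref{lmo} only through the fact that $v^k\in\dom h$.

\begin{lemma}[Primal estimates]\label{lem-primal}
Under Assumption~\ref{A1}, the iterates of Algorithm~\ref{alg1} satisfy, for all $k\ge1$,
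\begin{align}
A_k(f+h)(x^k)&\le\sum_{i=1}^ki\big(\ell_f(v^i;y^i)+h(v^i)\big)+2DL_f\beta_k,\label{pf}\\
A_k\|[g(x^k)]_+\|&\le(\|z^k\|+2DL_g)\beta_k.\label{pg}
\end{align}
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\sum_{i\le k}s_i^2\le D\sum_{i\le k}s_i\le D\Big(\sum_{i\le k}i^{-2}\Big)^{1/2}\Big(\sum_{i\le k}i^2s_i^2\Big)^{1/2}\le2D\beta_k.
\]
Apply Lemma~\ref{lem-avg} with $(A,a,\bar x,u,v)=(A_{i-1},i,x^{i-1},v^i,v^{i-1})$, note that $i^2/(2A_i)\le1$, and sum over $i$. For $\varphi\in\{f,g_1,\dots,g_m\}$ this gives
\[
A_k\varphi(x^k)\le\sum_{i\le k}i\ell_\varphi(v^i;y^i)+2DL_\varphi\beta_k.
\]
Since $A_kx^k=\sum_{i\le k}iv^i$ and $h$ is convex, \eqref{pf} follows. By \eqref{queue}, $i\ell_g(v^i;y^i)\le e^i-e^{i-1}$. Hence $A_kg(x^k)\le e^k+2D\beta_k\mathbf L$, which implies \eqref{pg}.
\end{proof}

\begin{lemma}[One multiplier update]\label{lem-dual}
Under Assumption~\ref{A1}, the iterates of Algorithm~\ref{alg1} satisfy, for all $k\ge1$,
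\begin{align}
\frac{\beta_k}2\|z^k\|^2-\frac{\beta_{k-1}}2\|z^{k-1}\|^2&\le k\ip{w^k}{\ell_g(v^k;y^k)}+(B^2+B\|w^k\|)(\beta_k-\beta_{k-1}),\label{d1}\\
\|w^k\|&\le3\|z^{k-1}\|+4D^2L_g+BD.\label{d2}
\end{align}
\end{lemma}
\begin{proof}
The function $\pi(e):=\frac12\|[e]_+\|^2$ is convex and has the $1$-Lipschitz gradient $[e]_+$. Put $\tilde e:=e^{k-1}+k\ell_g(v^{k-1};y^k)$ and $b:=kJ(y^k)(v^k-v^{k-1})$. By \eqref{queue}, $\nabla\pi(\tilde e)=\beta_{k-1}w^k$ and $e^k=[\tilde e+b]_+$. Thus
\begin{align*}
\frac{\beta_k}2\|z^k\|^2=\frac{\pi(\tilde e+b)}{\beta_k}
&\overset{\rm(a)}\le\frac{\pi(\tilde e)}{\beta_{k-1}}+\frac{\beta_{k-1}}{\beta_k}\ip{w^k}b+\frac{\|b\|^2}{2\beta_k}\\
&\overset{\rm(b)}\le\frac{\beta_{k-1}}2\|z^{k-1}\|^2+\ip{w^k}{\tilde e+b-e^{k-1}}-\frac{\beta_k-\beta_{k-1}}{\beta_k}\ip{w^k}b+\frac{\|b\|^2}{2\beta_k},
\end{align*}
where (a) uses the smoothness of $\pi$ and $\beta_k\ge\beta_{k-1}$, and (b) uses $\pi(\tilde e)\le\pi(e^{k-1})+\ip{\nabla\pi(\tilde e)}{\tilde e-e^{k-1}}$. Here $\tilde e+b-e^{k-1}=k\ell_g(v^k;y^k)$. Moreover $\|b\|^2\le B^2(\beta_k^2-\beta_{k-1}^2)$, so $\|b\|\le B\beta_k$ and $\|b\|^2\le2B^2\beta_k(\beta_k-\beta_{k-1})$. This proves \eqref{d1}.

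For $k=1$, \eqref{d2} follows from $w^1=[g(v^0)]_+$ and \eqref{saddle}. Let $k\ge2$. The vector
\[
y^k-y^{k-1}=\alpha_k(v^{k-1}-x^{k-1})+\alpha_{k-1}(v^{k-1}-v^{k-2})
\]
has norm at most $4D/k$. Since $\ell_g(y^{k-1};y^k)\le g(y^{k-1})$, we get
\[
\ell_g(v^{k-1};y^k)-\ell_g(v^{k-1};y^{k-1})\le\big(J(y^k)-J(y^{k-1})\big)(v^{k-1}-y^{k-1})\le\frac{4D^2}k\mathbf L.
\]
Also $(k-1)\ell_g(v^{k-1};y^{k-1})\le e^{k-1}-e^{k-2}\le e^{k-1}$, so $k\ell_g(v^{k-1};y^{k-1})\le2e^{k-1}$. Inserting both bounds in \eqref{queue} gives $0\le\beta_{k-1}w^k\le3e^{k-1}+4D^2\mathbf L$. As $\beta_{k-1}\ge1$, \eqref{d2} follows.
\end{proof}

We now bring in the LMO. Define the averaged multiplier $\bar w^k:=A_k^{-1}\sum_{i\le k}iw^i$ and the affine function
\[
\Psi_k(x):=\sum_{i=1}^ki\big(\ell_f(x;y^i)+\ip{w^i}{\ell_g(x;y^i)}\big).
\]
By convexity and $w^i\ge0$,
\begin{equation}\label{model}
\Psi_k(x)\le A_k\big(f(x)+\ip{\bar w^k}{g(x)}\big)\qquad\forall x\in\R^n.
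\end{equation}
The gradient of $\Psi_k$ is $A_kd^k$, so $v^k$ minimizes $\Psi_k+A_kh$. Let $\Psi_k^*$ be the minimum value, with $\Psi_0^*:=0$, and set
\[
\Gamma_k:=A_kL^*-\Psi_k^*,\qquad\Delta_k:=A_{k-1}\big(\ip{d^{k-1}}{v^k-v^{k-1}}+h(v^k)-h(v^{k-1})\big).
\]
Then $\Gamma_k\ge0$ by \eqref{model} at $x^*$, and $\Delta_k\ge0$ by \eqref{lmo} and $A_0=0$. Directly from the definitions,
\begin{equation}\label{btl}
\Psi_k^*-\Psi_{k-1}^*=\Delta_k+k\big(\ell_f(v^k;y^k)+h(v^k)+\ip{w^k}{\ell_g(v^k;y^k)}\big).
\end{equation}

\begin{theorem}[Error bound in terms of $\beta_k$]\label{thm-master}
Let Assumption~\ref{A1} hold. There is $M\ge1$, depending only on upper bounds for $L_f,L_g,B,D,R$, such that the iterates of Algorithm~\ref{alg1} satisfy, for all $k\ge1$,
\[
\max\{\|z^k\|,\|w^k\|\}\le M,\qquad\E(x^k)\le\frac{M\beta_k}{A_k},\qquad\Gamma_k+\sum_{i=1}^k\Delta_i\le M\beta_k.
\]
\end{theorem}
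\begin{proof}
Let $W_k:=\max_{i\le k}\|w^i\|$. Sum \eqref{d1} and \eqref{btl} over the first $k$ iterations and combine with \eqref{pf} to get
\begin{equation}\label{m1}
A_k\big((f+h)(x^k)-L^*\big)+\frac{\beta_k}2\|z^k\|^2+\Gamma_k+\sum_{i\le k}\Delta_i\le(2DL_f+B^2+BW_k)\beta_k.
\end{equation}
By \eqref{saddle}, \eqref{pg} and $R\|z^k\|\le R^2+\|z^k\|^2/4$,
\begin{equation}\label{m2}
A_k\big((f+h)(x^k)-L^*\big)\ge-\big(R^2+\|z^k\|^2/4+2DRL_g\big)\beta_k.
\end{equation}
With $c_0:=2D(L_f+RL_g)+B^2+R^2$, it follows that
\begin{equation}\label{m3}
\frac{\beta_k}4\|z^k\|^2+\Gamma_k+\sum_{i\le k}\Delta_i\le(c_0+BW_k)\beta_k.
\end{equation}
This holds for every $k$, so $\|z^i\|\le2\sqrt{c_0+BW_k}$ for $0\le i\le k$. Then \eqref{d2} yields
\[
W_k\le6\sqrt{c_0+BW_k}+4D^2L_g+BD.
\]
Hence $W_k$, and with it $\|z^k\|$, is bounded by a constant of the stated kind. The remaining claims now follow from \eqref{pg} and \eqref{m1}--\eqref{m3}.
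\end{proof}

\section{Convergence analysis of Algorithm~\ref{alg1}}\label{sec-conv}

By Theorem~\ref{thm-master}, it remains to bound the growth of $\beta_k$. Throughout this section, $M$ is the constant in that theorem.

\subsection{General $h$}

The bound $s_k\le D$ recovers the known rate. The statement about KKT points below concerns the whole sequence and needs no Slater point; the corresponding one in \cite[Section~4]{WPW} concerns a subsequence and assumes a Slater point.

\begin{theorem}[Global convergence]\label{thm-gen}
Under Assumption~\ref{A1}, the iterates of Algorithm~\ref{alg1} satisfy
\begin{equation}\label{slow}
\max\{\E(x^k),\ \Gamma_k/A_k\}\le2M(1+D)/\sqrt k\qquad\forall k\ge1.
\end{equation}
Moreover, $\{(x^k,\bar w^k)\}$ is bounded and each of its cluster points is a KKT point of \eqref{P}.
\end{theorem}
\begin{proof}
We have $\beta_k\le(1+D^2k^3)^{1/2}\le(1+D)k^{3/2}$ and $A_k\ge k^2/2$. Thus \eqref{slow} and the boundedness follow from Theorem~\ref{thm-master}.

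Let $(\bar x,\bar w)$ be a cluster point. Since $\E(x^k)\to0$ and $h$ is closed, $\bar x$ solves \eqref{P}. By \eqref{model}, $f(x)+h(x)+\ip{\bar w^k}{g(x)}\ge L^*-\Gamma_k/A_k$ for all $x$. In the limit, $f+h+\ip{\bar w}g\ge L^*$. Evaluating at $\bar x$, and using $\bar w\ge0\ge g(\bar x)$, shows that $\ip{\bar w}{g(\bar x)}=0$ and that $\bar x$ minimizes $f+h+\ip{\bar w}g$. These are the KKT conditions.
\end{proof}

\subsection{Uniformly convex sets}

We use the following nondegeneracy condition. It says that $x^*$ is no longer a KKT point once $\C$ is removed from the problem.

\begin{assumption}\label{A3}
There is no $z\ge0$ with $\ip z{g(x^*)}=0$ and $\nabla f(x^*)+J(x^*)^Tz=0$.
\end{assumption}

In \cite[Assumption~5.1(ii)]{WPW} it is required that, for some $\epsilon>0$, the norm $\|\nabla f(x)+J(x)^Tz\|$ be bounded away from zero over all $x\in\C$ with $\max_ig_i(x)\le\epsilon$ and all $z\ge0$ with $z_i=0$ whenever $g_i(x)<-\epsilon$. Taking $x=x^*$ shows that this implies Assumption~\ref{A3}.

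The convex function $f+M\|[g]_+\|$ has the subdifferential
\[
\{\nabla f(x^*)+J(x^*)^Tz:\ z\ge0,\ \|z\|\le M,\ \ip z{g(x^*)}=0\}
\]
at $x^*$. Under Assumptions~\ref{A2} and~\ref{A3}, it therefore takes a value below $f(x^*)=L^*$. We fix $\hat x\in\R^n$ with
\begin{equation}\label{xhat}
\delta:=L^*-f(\hat x)-M\|[g(\hat x)]_+\|>0.
\end{equation}
For example, any $\hat x$ with $g(\hat x)\le0$ and $f(\hat x)<L^*$ will do. The algorithm does not use $\hat x$.

\begin{theorem}[Accelerated rate]\label{thm-uc}
Let Assumptions~\ref{A1}, \ref{A2} and~\ref{A3} hold. With $\hat x$ and $\delta$ as in \eqref{xhat}, put
\[
k_0:=\big\lceil(4M(1+D)/\delta)^2\big\rceil,\qquad K:=8M\|\hat x-x^*\|/(\nu\delta).
\]
Then the iterates of Algorithm~\ref{alg1} satisfy, for all $k\ge1$,
\[
\E(x^k)\le\frac{4M(1+D)k_0^{3/2}}{k^2}+\frac{4MK^{1/(q-1)}}{k^{(q+2)/(2q-2)}}.
\]
\end{theorem}
\begin{proof}
We first show that $d^k$ stays away from zero. We have $\Psi_k(x^*)\ge\Psi_k^*=A_kL^*-\Gamma_k$. By \eqref{model} and $\|\bar w^k\|\le M$, we also have $\Psi_k(\hat x)\le A_k(L^*-\delta)$. Subtracting and using \eqref{slow},
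\[
\|d^k\|\|x^*-\hat x\|\ge\ip{d^k}{x^*-\hat x}\ge\delta-\Gamma_k/A_k\ge\delta/2\qquad\forall k\ge k_0.
\]
For $i>k_0$ we have $A_{i-1}\ge i^2/4$, so Lemma~\ref{lem-scale} gives
\[
\Delta_i\ge A_{i-1}\nu\|d^{i-1}\|s_i^q\ge(M/K)\,i^2s_i^q.
\]
Let $k>k_0$. Theorem~\ref{thm-master} now shows that $\sum_{k_0<i\le k}i^2s_i^q\le K\beta_k$. By H\"older's inequality with weights $i^2$,
\[
\beta_k^2=\beta_{k_0}^2+\sum_{k_0<i\le k}i^2s_i^2\le\beta_{k_0}^2+(k^3)^{1-2/q}(K\beta_k)^{2/q}.
\]
Thus either $\beta_k^2\le2\beta_{k_0}^2$ or $\beta_k^{2-2/q}\le2K^{2/q}k^{3(q-2)/q}$. In both cases, and trivially also for $k\le k_0$,
\[
\beta_k\le2\beta_{k_0}+2K^{1/(q-1)}k^{2-r}.
\]
The claim follows from $\E(x^k)\le2M\beta_k/k^2$ and $\beta_{k_0}\le(1+D)k_0^{3/2}$.
\end{proof}

\begin{remark}[Strongly convex sets]
For $q=2$, the proof shows that $\{\beta_k\}$ is bounded. The penalty $\lambda_k$ then grows linearly, and the error is $\O(1/k^2)$.
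\end{remark}

\section{Acceleration without nondegeneracy}\label{sec-deg}

Without Assumption~\ref{A3}, $d^k$ may tend to zero, and Lemma~\ref{lem-scale} loses its force. We restore curvature by regularizing with the squared gauge of $\C$. This device is due to Abernethy, Lai, Levy and Wang \cite{ALLW}, who used it for problems without inequality constraints.

Two LMO calls locate a ball in $\C$, as in \cite[Lemma~2.3]{Pok}. Let $v^+$ and $v^-$ be the answers for two opposite nonzero directions. By Assumption~\ref{A2}, $\C$ contains the ball of radius $\varrho:=\nu\|v^+-v^-\|^q/4$ about their midpoint. It also contains a ball of radius $\nu(\mathrm{diam}\,\C)^q/4$, so $\|v^+-v^-\|\ge\nu(\mathrm{diam}\,\C)^q/2$.

Leaving aside the trivial case of a singleton and translating, we assume in this section that \emph{$\C$ contains the ball of radius $\varrho>0$ about $0$}. The gauge $\gamma(x):=\inf\{t>0:x\in t\C\}$ is sublinear, $\C=\{\gamma\le1\}$, and $\gamma\le\|\cdot\|/\varrho$. Given $d$, let $\bar v$ be the LMO answer for $d$ and define
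\[
V(d):=\tau\bar v,\qquad\tau:=\min\{1,-\ip d{\bar v}/2\}\in[0,1].
\]
If $\tau>0$, then $\bar v$ is a boundary point of $\C$. Hence $\gamma(V(d))=\tau$ in all cases, and one LMO call provides both $V(d)$ and its gauge.

\begin{lemma}[Growth with the squared gauge]\label{lem-gauge}
Let Assumption~\ref{A2} hold and put $\kappa:=2^{1-q}\min\{2\nu/D,D^{-q}\}$. For all $d\in\R^n$ and $x\in\C$,
\[
\ip d{x-V(d)}+\gamma(x)^2-\gamma(V(d))^2\ge\kappa\|x-V(d)\|^q.
\]
\end{lemma}
\begin{proof}
Write $x=t\bar x$ with $t=\gamma(x)\in[0,1]$ and $\bar x\in\C$. Let $\sigma:=-\ip d{\bar v}$, so that $2\tau\le\sigma\le D\|d\|$. The left-hand side equals
\[
t\ip d{\bar x-\bar v}+(t^2-\sigma t)-(\tau^2-\sigma\tau)\ \ge\ \frac{2\nu}Dt\tau\|\bar x-\bar v\|^q+(t-\tau)^2,
\]
where we used Lemma~\ref{lem-scale} and the fact that $\tau$ minimizes $t^2-\sigma t$ on $[0,1]$. On the other hand, $\|x-V(d)\|\le\min\{t,\tau\}\|\bar x-\bar v\|+D|t-\tau|$. Since $q\ge2$ and $t,\tau\in[0,1]$, this gives
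\[
\|x-V(d)\|^q\le2^{q-1}\big(t\tau\|\bar x-\bar v\|^q+D^q(t-\tau)^2\big).\qedhere
\]
\end{proof}

\subsection{Rescaling the LMO output}

The following modification keeps the cost per iteration of Algorithm~\ref{alg1} and still uses no problem constant.

\begin{proposition}\label{prop-gauge}
Let Assumptions~\ref{A1} and~\ref{A2} hold. If \eqref{lmo} is replaced by $v^k=V(A_kd^k/\beta_{k-1})$, then the iterates of Algorithm~\ref{alg1} satisfy $\E(x^k)=\O(k^{-(q+2)/(2q)})$.
\end{proposition}
\begin{proof}
Now $v^k$ minimizes $\Psi_k+\beta_{k-1}(\gamma^2-1)$ over $\C$. Redefine $\Psi_k^*$ as this minimum value. Since $\gamma(x^*)\le1$, we still have $\Gamma_k\ge0$. Put $\beta_{-1}:=0$ and redefine $\Delta_k:=\kappa\beta_{k-2}s_k^q$. By Lemma~\ref{lem-gauge} and $\gamma^2-1\ge-1$, the left-hand side of \eqref{btl} is at least its right-hand side minus $\beta_{k-1}-\beta_{k-2}$. This adds at most $\beta_k$ to the right-hand side of \eqref{m1}. The proof of Theorem~\ref{thm-master} therefore applies with $c_0+1$ in place of $c_0$. For a new constant $M$ it gives
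\[
\E(x^k)\le M\beta_k/A_k,\qquad\kappa\sum_{i\le k}\beta_{i-2}s_i^q\le M\beta_k.
\]

It suffices to show that $\beta_k=\O(k^{3/2-1/q})$. As $3/2-1/q\ge1$, we may assume $\beta_k>8(1+D)k$. Let $j$ be the first index with $\beta_j>\beta_k/2$. Since $\beta_1\le1+D$ and $\beta_i-\beta_{i-1}\le kD$ for $1\le i\le k$, we have $j\ge2$ and $\beta_{j-2}\ge\beta_k/4$. Hence $\sum_{i=j}^ks_i^q\le4M/\kappa$, and H\"older's inequality gives
\[
\tfrac34\beta_k^2\le\beta_k^2-\beta_{j-1}^2\le k^2\sum_{i=j}^ks_i^2\le k^{3-2/q}(4M/\kappa)^{2/q}.\qedhere
\]
\end{proof}

\subsection{The optimal rate}

To reach the exponent $r$, the weight of $\gamma^2$ must not vanish. We therefore make $\gamma^2$ the objective and turn $f$ into a constraint $f\le l$, as in level methods \cite{LNN}. We then keep two copies of the variable, as in \cite{AN}: a point $v\in\C$ and a point $u$ that satisfies the linearized constraints. The AL update is applied to the equation $u=v$. Define
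\[
\mu:=\frac{\kappa(1+D^2)}8+\frac4{\kappa\varrho^2},\qquad S_k:=\sum_{i=1}^ki^2,\qquad b_k:=\frac4\kappa k^{3-r},\qquad T_k:=S_k+\mu k^{3-r}.
\]
The extra term in $T_k$ puts a small weight on the origin, which will keep the iterates in $\C$.

\begin{algorithm}[h]
\caption{A restarted CG+AL method for \eqref{P} under Assumptions~\ref{A1} and~\ref{A2}}\label{alg2}
\textbf{Procedure} $\mathrm{Test}(l,N)$. Let $x^0=v^0=e^0=0\in\R^n$ and $\Lambda_0\equiv0$. For $k=1,\dots,N$, compute
\begin{align*}
y^k&=(T_{k-1}x^{k-1}+k^2v^{k-1})/T_k,&
\mathcal K_k&=\{u:\ell_f(u;y^k)\le l,\ \ell_g(u;y^k)\le0\},\\
u^k&=\mathrm{Proj}_{\mathcal K_k}(v^{k-1}+e^{k-1}/k^2),&
p^k&=e^{k-1}+k^2(v^{k-1}-u^k),\\
\Lambda_k&=\Lambda_{k-1}+(k^2/b_k)\ip{p^k}{\cdot-u^k},&
v^k&=V(\nabla\Lambda_k/S_k),\\
e^k&=e^{k-1}+k^2(v^k-u^k),&
x^k&=(T_{k-1}x^{k-1}+k^2u^k)/T_k.
\end{align*}
Stop and \emph{reject} as soon as $\mathcal K_k=\emptyset$ or $\Lambda_k^*:=\Lambda_k(v^k)+S_k\gamma(v^k)^2>S_k$. If this never happens, return $x^N$.
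\begin{enumerate}[\textbf{Step} 1.]
\item Let $\underline l=l_0:=f(0)-D\|\nabla f(0)\|$, $j=0$ and $\tilde x=0$.
\item Run $\mathrm{Test}(\underline l+2^{-jr},2^j)$.
\item If it rejects, increase $\underline l$ by $2^{-jr}$. Otherwise, replace $\tilde x$ by the returned point and increase $j$ by one. Return to Step 2.
\end{enumerate}
\end{algorithm}

The projection onto $\mathcal K_k$ is dual to a convex quadratic program in $m+1$ nonnegative variables. It does not involve $\C$ and needs no oracle call.

\begin{proposition}[Outcome of one test]\label{prop-test}
Let Assumptions~\ref{A1} and~\ref{A2} hold. If $\mathrm{Test}(l,N)$ rejects, then $l<L^*$. Otherwise $x^N\in\C$, and each $\varphi\in\{f-l,g_1,\dots,g_m\}$ satisfies
\begin{equation}\label{test}
\varphi(x^N)\le3N^{-r}\big(\mu[\varphi(0)]_++192(1+\mu)L_\varphi/\kappa\big),
\end{equation}
where $L_\varphi$ is the corresponding constant $L_f$ or $L_{g_i}$.
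\end{proposition}
\begin{proof}
By Lemma~\ref{lem-gauge}, $\Lambda_k^*$ is the minimum of $\Lambda_k+S_k\gamma^2$ over $\C$. Suppose that $l\ge L^*$. Then $x^*\in\mathcal K_i$ for every $i$, so $\ip{p^i}{x^*-u^i}\le0$ by the characterization of the projection. Thus $\Lambda_k^*\le S_k\gamma(x^*)^2\le S_k$, and the test does not reject. This proves the first claim. From now on, let $l$ be arbitrary and assume that the test does not reject.

\textbf{Step 1}: \emph{An energy inequality.} Let $s_i:=\|v^i-v^{i-1}\|$ and $\theta_i:=i^4\|u^i-v^{i-1}\|^2/(2b_i)$. We have $e^i-p^i=i^2(v^i-v^{i-1})$ and $e^{i-1}-p^i=i^2(u^i-v^{i-1})$. Expanding the squares around $p^i$ gives
\[
\frac{\|e^i\|^2-\|e^{i-1}\|^2}{2b_i}=\frac{i^2}{b_i}\ip{p^i}{v^i-u^i}+\frac\kappa8i^{1+r}s_i^2-\theta_i.
\]
By Lemma~\ref{lem-gauge}, with $\Lambda_0^*:=0$,
\[
\Lambda_i^*-\Lambda_{i-1}^*\ge\kappa S_{i-1}s_i^q+\frac{i^2}{b_i}\ip{p^i}{v^i-u^i}+i^2\gamma(v^i)^2.
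\]
Sum both relations over $i\le k$. Since $\{b_i\}$ is increasing and $\Lambda_k^*\le S_k$, we obtain
\[
\sum_{i\le k}i^2\gamma(v^i)^2+\frac{\|e^k\|^2}{2b_k}+\sum_{i\le k}\theta_i\le S_k+\frac\kappa8\sum_{i\le k}\big(i^{1+r}s_i^2-8S_{i-1}s_i^q\big).
\]
The first summand on the right is at most $D^2$. Let $i\ge2$, so that $8S_{i-1}\ge i^3$, and put $\bar s:=i^{-3/(2q-2)}$, so that $i^{1+r}=i^3\bar s^{\,q-2}$. The $i$th summand is nonpositive if $s_i\ge\bar s$, and is at most $i^3\bar s^{\,q}=i^{2-r}$ otherwise. Hence, for all $k\le N$,
\begin{equation}\label{energy}
\sum_{i\le k}i^2\gamma(v^i)^2+\frac{\|e^k\|^2}{2b_k}+\sum_{i\le k}\theta_i\le S_k+\frac{\kappa(1+D^2)}8k^{3-r}.
\end{equation}

\textbf{Step 2}: \emph{The iterates lie in $\C$.} We have $T_kx^k=\sum_{i\le k}i^2u^i=\sum_{i\le k}i^2v^i-e^k$. By sublinearity, Young's inequality and \eqref{energy},
\[
T_k\gamma(x^k)\le\sum_{i\le k}i^2\gamma(v^i)+\frac{\|e^k\|}\varrho
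\le\frac{S_k}2+\frac12\Big(\sum_{i\le k}i^2\gamma(v^i)^2+\frac{\|e^k\|^2}{2b_k}\Big)+\frac{b_k}{\varrho^2}\le T_k.
\]
Thus $x^k\in\C$. Also $y^k\in\C$, because it is a convex combination of $x^{k-1}$, $v^{k-1}$ and $0$.

\textbf{Step 3}: \emph{Function values.} Apply Lemma~\ref{lem-avg} with $A=T_k-k^2$, $a=k^2$, $(u,v)=(u^k,v^{k-1})$ and $\bar x=T_{k-1}x^{k-1}/A$. By convexity, $A\varphi(\bar x)\le T_{k-1}\varphi(x^{k-1})+(A-T_{k-1})\varphi(0)$. Moreover $\ell_\varphi(u^k;y^k)\le0$. Summing over $k$, and using $T_k\ge k^3/3$, we get
\[
T_N\varphi(x^N)\le\mu N^{3-r}\varphi(0)+L_\varphi\sum_{k\le N}\frac{b_k}{T_k}\theta_k\le\mu N^{3-r}[\varphi(0)]_++\frac{12L_\varphi}\kappa\sum_{k\le N}k^{-r}\theta_k.
\]
By \eqref{energy}, $\sum_{i\le k}\theta_i\le(1+\mu)k^3$. The indices $k\le N$ in $[2^t,2^{t+1})$ thus contribute at most $8(1+\mu)2^{t(3-r)}$ to the last sum. Since $3-r\ge1$, that sum is at most $16(1+\mu)N^{3-r}$. Dividing by $T_N\ge N^3/3$ proves \eqref{test}.
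\end{proof}

\begin{theorem}[Accelerated rate without nondegeneracy]\label{thm-level}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $\tilde x^k$ be the point $\tilde x$ held by Algorithm~\ref{alg2} after $k$ iterations in total, counted over all tests. Then $\tilde x^k\in\C$ and
\[
\E(\tilde x^k)\le c\,k^{-(q+2)/(2q-2)}\qquad\forall k\ge1,
\]
where $c$ depends only on $q,\nu,\varrho,D$ and upper bounds for $L_f,L_g,B,R,\|\nabla f(0)\|$.
\end{theorem}
\begin{proof}
All constants below are of the stated kind. We have
\[
0\le L^*-l_0\le c_1:=2D\|\nabla f(0)\|+L_fD^2/2,
\]
and Proposition~\ref{prop-test} shows that $l_0\le\underline l\le L^*$ throughout. Let $\epsilon_j:=2^{-jr}$, and suppose that a test with index $j$ returns $x$. By \eqref{test}, $f(0)-\underline l\le D\|\nabla f(0)\|$ and $\|[g(0)]_+\|\le BD$, there is $c_2$ with
\[
f(x)\le\underline l+c_2\epsilon_j,\qquad\|[g(x)]_+\|\le c_2\epsilon_j.
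\]
Together with \eqref{saddle}, this gives $\E(x)\le c_3\epsilon_j$ and $L^*-\underline l\le c_3\epsilon_j$, where $c_3:=(1+R)c_2$.

Each rejection with index $j+1$ raises $\underline l$ by $\epsilon_{j+1}\ge\epsilon_j/4$, so there are at most $4c_3$ of them. Likewise, there are at most $c_1$ rejections with index $0$. Every index is therefore used in at most $c_4:=1+\max\{c_1,4c_3\}$ tests, and index $j$ is completed within $c_42^{j+1}$ iterations in total. If $k\ge2c_4$, the last completed index $j$ satisfies $2^j\ge k/(4c_4)$, whence $\E(\tilde x^k)\le c_3(4c_4/k)^r$. If $k<2c_4$, it suffices to note that $\E(\tilde x^k)\le\max\{c_1,c_3,BD\}$.
\end{proof}

\section{A matching lower bound}\label{sec-lb}

We consider methods that know $f$, $g$, all constants and a ball contained in $\C$, and that learn about $\C$ only through the LMO. Their queries and output are arbitrary measurable functions of earlier answers and a random seed.

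We start from the classical hard function of Nemirovski and Yudin \cite{NY}, a maximum of shifted linear forms; see \cite{GN,DG} for smoothed and randomized versions. We use its conjugate to shape part of the boundary of $\C$. Other hard uniformly convex sets, for strongly convex objectives without inequality constraints, are constructed in \cite{GL,Pok}.

Fix $q\ge2$ and a number $k\ge1$ of LMO calls. Let
\[
N:=k+1,\qquad\eta:=\tfrac16N^{-3/2},\qquad\omega:=\tfrac18\eta^{1/(q-1)},\qquad p:=\lceil128\eta^{-2}\ln(8N^2)\rceil.
\]
Note that $\omega\le1/8$ and $(2\omega)^{q-1}\le\eta/4$. Split the coordinates of $\R^{Np}$ into $N$ blocks of size $p$. Let $u_i$ be supported on block $i$, with independent uniform entries $\pm p^{-1/2}$. Then, independently and with probability $1/2$, replace $u_N$ by $0$. For $1\le j\le N$, define
\begin{align}
\phi_j(\zeta)&:=\omega\max\Big\{2\|\zeta\|-1,\ \max_{i\le j}\big(\ip{u_i}\zeta-i\eta\big)\Big\},\notag\\
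\Phi_j(\xi)&:=\max_{\|\zeta\|\le1}\{\ip\zeta\xi-\phi_j(\zeta)\},\qquad H_j(\xi):=\Phi_j(\xi)+\|\xi\|^q/q,\label{Phi}\\
\C_j&:=\{(\xi,t)\in\R^{Np}\times\R:\ H_j(\xi)\le t,\ \|\xi\|^2+t^2\le1\}.\notag
\end{align}
The set $\C_j$ depends only on $u_1,\dots,u_j$, and $\C_j\subseteq\C_N$. The hard instance is
\begin{equation}\label{hard}
\min\ t\quad\text{s.t.}\quad(\xi,t)\in\C_N,\quad\xi\le0,\quad-\xi\le0.
\end{equation}

Each $\Phi_j$ is convex and $1$-Lipschitz, and it is nonnegative because $\phi_j(0)\le0$. Moreover, $\ip\zeta\xi-\phi_j(\zeta)\le\|\zeta\|(\|\xi\|-2\omega)+\omega$, with equality at $\zeta=\xi/\|\xi\|$ when $\xi\ne0$. Therefore
\begin{equation}\label{cases}
\Phi_j(\xi)=\|\xi\|-\omega\ \text{ if }\|\xi\|\ge2\omega,\qquad
\Phi_j(\xi)\le\omega\ \text{ and }\ H_j(\xi)\le\tfrac14\ \text{ if }\|\xi\|<2\omega.
\end{equation}

\begin{lemma}[Constants of the hard instance]\label{lem-hard}
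Each $\C_j$ is $(\nu_q,q)$-uniformly convex with $\nu_q:=4^{2-q}6^{-q}/(3q)$, and contains the ball of radius $1/8$ about $(0,1/2)$. Problem \eqref{hard} satisfies Assumption~\ref{A1} with $D=2$, $B=\sqrt2$, $R\le1$ and any positive $L_f,L_{g_i}$. It also satisfies \cite[Assumption~5.1(ii)]{WPW}, and \eqref{xhat} holds with $\delta\ge1$ and $\|\hat x-x^*\|\le2$.
\end{lemma}
\begin{proof}
By \cite[Lemma~4]{Nes}, the function $\psi:=\|\cdot\|^q/q$ satisfies $\psi(\xi)\ge\ell_\psi(\xi;\xi')+2^{2-q}\|\xi-\xi'\|^q/q$ for all $\xi,\xi'$. Linearizing at $\theta\xi+(1-\theta)\xi'$, and using $\theta^{q-1}+(1-\theta)^{q-1}\ge2^{2-q}$, gives
\[
\theta\psi(\xi)+(1-\theta)\psi(\xi')-\psi(\theta\xi+(1-\theta)\xi')\ge c_q\theta(1-\theta)\|\xi-\xi'\|^q,\qquad c_q:=4^{2-q}/q.
\]
On the unit ball, $H_j$ is $2$-Lipschitz and the slack $F(\xi,t):=t-H_j(\xi)$ is $3$-Lipschitz. Take $x=(\xi,t)$ and $x'=(\xi',t')$ in $\C_j$, and put $x_\theta:=\theta x+(1-\theta)x'$ and $\sigma:=F(x)+F(x')\in[0,2]$. Then $\|x-x'\|\le\sigma+3\|\xi-\xi'\|$, so $\|x-x'\|^q\le6^q(\sigma+\|\xi-\xi'\|^q)$. Consequently,
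\begin{align*}
F(x_\theta)&\ge\theta(1-\theta)(\sigma+c_q\|\xi-\xi'\|^q)\ge3\nu_q\theta(1-\theta)\|x-x'\|^q,\\
1-\|x_\theta\|&\ge\tfrac12(1-\|x_\theta\|^2)\ge\tfrac12\theta(1-\theta)\|x-x'\|^2\ge\nu_q\theta(1-\theta)\|x-x'\|^q.
\end{align*}
This proves uniform convexity. The stated ball lies in $\C_j$ because $H_j(\xi)\le\omega+2\|\xi\|\le3/8$ when $\|\xi\|\le1/8$.

The solution of \eqref{hard} is $x^*=(0,L^*)$ with $L^*=\Phi_N(0)\in[0,\omega]$. Take $\zeta\in\partial\Phi_N(0)$. Then $\|\zeta\|\le1$ and $t-\ip\zeta\xi\ge L^*$ on $\C_N$. Hence $z^*=([-\zeta]_+,[\zeta]_+)$ is a KKT multiplier of norm at most $1$. The last component of $\nabla f+J^Tz$ is always $1$, which gives the nondegeneracy condition of \cite{WPW}. Finally, take $\hat x=(0,-1)$.
\end{proof}

By Lemma~\ref{lem-scale}, a nonzero query has a unique minimizer over each $\C_j$. We answer the zero query by $(0,1/2)$. Write a query as $d=(-a,\tau)\in\R^{Np}\times\R$, and set $\zeta(d):=a/\tau$ if $\tau>0$ and $\|a\|\le2\tau$, and $\zeta(d):=0$ otherwise.

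\begin{lemma}[A query reveals at most one vector]\label{lem-hide}
Let $j<N$. If $|\ip{u_i}{\zeta(d)}|\le\eta/4$ for all $i\ge j$, then the LMOs of $\C_j$ and $\C_N$ give the same answer to $d$.
\end{lemma}
\begin{proof}
Let $d\ne0$ and let $(\xi,t)$ be the answer for $\C_N$. It suffices to show that $H_j(\xi)\le t$. If $\|\xi\|\ge2\omega$, then $H_j(\xi)=H_N(\xi)$ by \eqref{cases}. If $\|\xi\|<2\omega$ and $\|\xi\|^2+t^2=1$, then $t>1/4\ge H_j(\xi)$, since $t\ge0$.

In the remaining case, $\|\xi\|<2\omega$ and the ball constraint is inactive. Then $(\xi,t)$ minimizes $\tau t-\ip a\xi$ over the epigraph of the finite convex function $H_N$. This forces $\tau>0$ and $a/\tau\in\partial H_N(\xi)$. That is, $a/\tau=\|\xi\|^{q-2}\xi+\zeta'$, where $\zeta'$ attains the maximum defining $\Phi_N(\xi)$ in \eqref{Phi}. Thus $\|a/\tau-\zeta'\|<(2\omega)^{q-1}\le\eta/4$. In particular $\zeta(d)=a/\tau$, and $|\ip{u_i}{\zeta'}|<\eta/2$ for all $i\ge j$. For $i>j$, it follows that
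\[
\ip{u_i}{\zeta'}-i\eta<-(j+\tfrac12)\eta<\ip{u_j}{\zeta'}-j\eta.
\]
Hence $\phi_N=\phi_j$ near $\zeta'$. So $\zeta'$ is a local maximizer in the definition of $\Phi_j(\xi)$, and by concavity a global one. We conclude that $H_j(\xi)=H_N(\xi)\le t$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm-lb}
Let $q\ge2$ and $k\ge1$. For every randomized method that makes at most $k$ LMO calls, there is an instance \eqref{hard} on which its output $x$ satisfies, with probability at least $1/4$,
\[
\E(x)\ge\frac1{576}(k+1)^{-(q+2)/(2q-2)}.
\]
\end{theorem}
\begin{proof}
Recall that $L^*=-\min_{\|\zeta\|\le1}\phi_N(\zeta)$. If $u_N=0$, then $\phi_N\ge-\omega N\eta$. If $u_N\ne0$, the $u_i$ are orthonormal, and we may evaluate $\phi_N$ at $-\sum_iu_i/(3\sqrt N)$. These two observations give
\begin{equation}\label{gap}
L^*\le\frac\omega{6\sqrt N}\ \text{ if }u_N=0,\qquad L^*\ge\frac\omega{3\sqrt N}\ \text{ if }u_N\ne0.
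\end{equation}

We may assume that the method makes exactly $k$ calls. Consider an auxiliary run, with the same seed, in which the $j$th query $d^j$ is answered by the LMO of $\C_j$. In this run, $d^j$ is independent of $u_j,\dots,u_N$. Since $\|\zeta(d^j)\|\le2$, Hoeffding's inequality gives
\[
\Pr\big(|\ip{u_i}{\zeta(d^j)}|>\eta/4\big)\le2\exp(-p\eta^2/128)\le\frac1{4N^2}\qquad\forall i\ge j.
\]
By a union bound, Lemma~\ref{lem-hide} and induction on $j$, the auxiliary run coincides with the true run with probability at least $3/4$.

The last coordinate $\hat t$ of the auxiliary output is independent of $u_N$. Therefore, with probability $1/2$, either $\hat t\ge\omega/(4\sqrt N)$ and $u_N=0$, or $\hat t<\omega/(4\sqrt N)$ and $u_N\ne0$. In both cases, \eqref{gap} yields
\[
|\hat t-L^*|\ge\frac\omega{12\sqrt N}=\frac{6^{-1/(q-1)}}{96}N^{-\frac3{2q-2}-\frac12}\ge\frac{N^{-r}}{576}.
\]
The true output thus has error at least $N^{-r}/576$ with probability at least $1/2-1/4$ over the instance and the seed. By averaging, some fixed instance has the same property over the seed alone.
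\end{proof}

\begin{remark}[The sense in which the rate is optimal]
By Lemma~\ref{lem-hard}, the constants in Theorems~\ref{thm-uc} and~\ref{thm-level} are bounded on all instances \eqref{hard} by numbers that depend only on $q$. Both theorems therefore match Theorem~\ref{thm-lb} up to a factor independent of $k$. As usual for dimension-free bounds, the hard instance depends on $k$; here $n$ and $m$ are of order $N^4\ln N$. We make no claim that the dependence on the other constants is optimal. We also leave open whether Proposition~\ref{prop-gauge} can be improved without the projections used in Algorithm~\ref{alg2}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
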